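# Stick-Breaking Constructions with a Prescribed Lévy Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paisley and Jordan (2016) built the beta process from independent copies of Sethuraman's stick. We determine which completely random measures can be built in this way from some stick of unit length, and we construct the stick. The first question is equivalent to Pitman's problem of characterizing structural distributions, which we answer with a family of inequalities for subadditive functions. Our main theorem shows, under mild local bounds on the Lévy density, that these inequalities are strict if and only if a nonlinear integral equation has a positive solution. The solution gives a size-biased Markov stick-breaking scheme of Poisson–Kingman form. The theorem covers every decreasing Lévy density obeying the local bounds, and it contains Sethuraman's scheme as a special case. The proof passes to the limit in Gibbs measures on integer partitions.

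## 1 Introduction

Much of Bayesian nonparametrics rests on one random partition of the unit interval,

$$P_i=V_i\prod_{l<i}(1-V_l),\qquad V_l\overset{iid}{\sim}\mathrm{Beta}(1,\alpha). \tag{1}$$

Sethuraman (1994) showed that these are the weights of a Dirichlet process. Paisley et al. (2010) and Paisley and Jordan (2016) showed that they also produce the beta process of Hjort (1990). Take independent copies $P^{ij}$ of (1) and a diffuse measure $\mu$ of finite mass $\gamma$, and set

$$H=\sum_{i=1}^\infty\sum_{j=1}^{N_i}P_i^{ij}\,\delta_{\theta_{ij}},\qquad N_i\overset{iid}{\sim}\mathrm{Pois}(\gamma),\qquad \theta_{ij}\overset{iid}{\sim}\mu/\gamma. \tag{2}$$

Then $H$ is a completely random measure with Lévy measure $\alpha x^{-1}(1-x)^{\alpha-1}dx$. A prior for features is thereby obtained from a prior for clusters.

The passage from a stick to a Lévy measure is well understood. Broderick, Jordan and Pitman (2012) carried it out for the Pitman–Yor stick, and Roy (2015) for an arbitrary exchangeable partition. We study the inverse problem: given the Lévy measure, find the stick. The general series representations of Campbell et al. (2019) and Lee, Miscouridou and Caron (2023) do not answer this, since their weights need not be pieces of a random probability distribution.

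A stick exists for the Lévy measure $\lambda$ exactly when $x\lambda(dx)$ is a *structural distribution*, the law of a size-biased pick from a random discrete distribution. Pitman and Yor (1996) found some necessary and some sufficient conditions for this; see also Gnedin and Pitman (2005). Pitman (2006, Section 2.3) poses the characterization as an open problem.

Theorem 1 gives a characterization. Its proof is short, and its ideas come from stochastic bin packing, where the case of finite $\lambda$ is known as perfect packing. That case was characterized by Rhee (1988) and Rhee and Talagrand (1989), building on the dual functions of Lueker (1983). Our interval criterion is a continuous form of the arc-flow model of Valério de Carvalho (1999).

Duality does not say how to break the stick. That is the subject of our main result, Theorem 2. Write $x\lambda(dx)=f(x)dx$. Under local bounds on $f$, the inequalities of Theorem 1 hold strictly if and only if some positive function $h$ solves

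$$\int_0^{1-u}f(y)\,\frac{h(u)h(y)}{h(u+y)}\,dy=1-u\qquad\text{for almost every }u\in(0,1). \tag{3}$$

The integrand, divided by $1-u$, is then the density of the next break once length $u$ has been used. The resulting stick has the Poisson–Kingman form of Perman, Pitman and Yor (1992) and Pitman (2003). They compute the structural distribution of a given model; we show that these models attain every regular structural density for which the inequalities are strict.

The closest existence results we know are for the inverse problem of statistical mechanics (Chayes, Chayes and Lieb, 1984) and for $I$-projections (Csiszár, 1975). Here there are infinitely many particles with a fixed sum, and no finite-entropy hypothesis is made.

Section 2 sets up the problem and Section 3 characterizes structural distributions. Section 4 states and proves the construction. Section 5 verifies its hypothesis for a large explicit class of Lévy measures. The appendix shows that the general decision problem is NP-hard.

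## 2 Completely random measures and structural distributions

Let $\lambda$ be a measure on $(0,1]$ with $\int x\,\lambda(dx)=1$. Any other finite positive value can be absorbed into $\mu$. We write $H\sim\mathrm{CRM}(\mu,\lambda)$ if the locations and weights of the atoms of $H$ form a Poisson process with mean measure $\mu\times\lambda$.

**Definition 1 (Structural distribution).** A *stick* is a random sequence $P=(P_i)$ with $P_i\ge0$ and $\sum_iP_i\le1$. It is *proper* if the sum is one almost surely. Its structural distribution is the probability measure

$$F=\mathbb E\Big[\sum_iP_i\,\delta_{P_i}+\Big(1-\sum_iP_i\Big)\delta_0\Big]$$

on $[0,1]$.

Thus $P$ is proper if and only if $F\{0\}=0$. A proper stick is in *size-biased order* if it has the law of its pieces listed as they are discovered by i.i.d. sampling from $P$.

**Lemma 1 (From sticks to random measures).** *Let $P$ be a proper stick. The measure (2) built from $P$ is $\mathrm{CRM}(\mu,\lambda)$ if and only if $x\lambda(dx)$ is the structural distribution of $P$.*

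*Proof.* This is the Poisson process argument of Paisley and Jordan (2016). By marking and superposition, the atoms of (2) form a Poisson process with mean measure $\mu\times\sum_i\mathbb P(P_i\in\cdot)$. On $(0,1]$ the second factor is $x^{-1}F(dx)$. $\square$

The obstructions to finding a stick are the following functions.

**Definition 2 (Gauge).** A *gauge* is a function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$ and $\omega(x+y)\le\omega(x)+\omega(y)$ whenever $x+y\le1$. It is *trivial* if $\omega(x)=x\,\omega(1)$ for Lebesgue-almost every $x$.

A gauge is bounded. It is also upper semicontinuous from the right, and hence Borel. Put $\Delta=\{(x,y):x,y>0,\ x+y<1\}$.

**Lemma 2 (Gauge inequality).** *Let $\omega$ be a gauge.*

1. *If $p_i\ge0$ and $\sum_ip_i=t\le1$, then $\omega(t)\le\sum_i\omega(p_i)$.*
2. *If $x\lambda(dx)$ is the structural distribution of $P$, then $\int\omega\,d\lambda\ge\omega(1)$. Equality holds if and only if $\sum_i\omega(P_i)=\omega(1)$ almost surely.*
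3. *If $\lambda$ has a density, $\int\omega\,d\lambda=\omega(1)$, and $\omega(x+y)=\omega(x)+\omega(y)$ almost everywhere on $\Delta$, then $\omega$ is trivial.*

*Proof.* For the first claim, let $k\to\infty$ in $\omega(t)\le\sum_{i\le k}\omega(p_i)+\omega(\sum_{i>k}p_i)$. The second follows by taking expectations. For the third, integrating along $x+y=t$ gives $t\,\omega(t)=2\int_0^t\omega$ for almost every $t$. So $t^{-2}\int_0^t\omega$ is constant and $\omega(t)=ct$ almost everywhere. Finally $c=\int\omega\,d\lambda=\omega(1)$. $\square$

## 3 A characterization of structural distributions

Let $\omega$ be a nondecreasing Lipschitz gauge with Lipschitz constant $L$. Then $\omega(x)\le Lx$, while subadditivity gives $\omega'\le\liminf_{x\to0}\omega(x)/x$ almost everywhere. Hence $\omega(x)/x\to L$ as $x\to0$, and we give the ratio this value at zero.

**Theorem 1 (Structural distributions).** *For a probability measure $F$ on $[0,1]$ the following are equivalent.*

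*(a) $F$ is a structural distribution.*

*(b) There is a random pair $(A,X)$ with $X\sim F$ such that $A+UX$ is uniform on $[0,1]$, where $U$ is uniform on $[0,1]$ and independent of $(A,X)$.*

*(c) $\int x^{-1}\omega(x)\,F(dx)\ge\omega(1)$ for every nondecreasing Lipschitz gauge $\omega$.*

*In particular, $\mathrm{CRM}(\mu,\lambda)$ has a construction (2) from a proper stick if and only if $\int\omega\,d\lambda\ge\omega(1)$ for every gauge.*

*Proof.* (a)⇒(b). Lay the pieces end to end in $[0,1]$ and draw a uniform point $V$. If $V$ falls in a piece, let $A$ be its left endpoint and $X$ its length. Otherwise let $(A,X)=(V,0)$. Then $X\sim F$, and $A+UX$ has the law of $V$.

(b)⇒(c). Almost surely $[A,A+X]\subset[0,1]$. Take a version of $\omega'$ bounded by $L$. Then

$$\omega(1)=\mathbb E\,\omega'(A+UX)\le\mathbb E\Big[\frac{\omega(A+X)-\omega(A)}{X};X>0\Big]+L\,\mathbb P(X=0)\le\mathbb E\,\frac{\omega(X)}X.$$

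(c)⇒(a). The nonincreasing nonnegative sequences $p$ with sum at most one form a compact set under coordinatewise convergence. Let $F_p$ be the structural distribution of $p$. For continuous $\psi$,

$$\int\psi\,dF_p=\psi(0)+\sum_ip_i\big(\psi(p_i)-\psi(0)\big).$$

The series converges uniformly because $p_i\le1/i$, so $p\mapsto F_p$ is continuous. The structural distributions are the mixtures of the $F_p$, and therefore form a weakly compact convex set.

If $F$ is outside this set, separation gives a continuous $\psi$ with $\int\psi\,dF<0\le\int\psi\,dF_p$ for all $p$. By uniform approximation we may take $\psi$ Lipschitz. Define

$$\omega(t)=\inf_p\sum_i tp_i\,\psi(tp_i),$$

with the infimum over finite probability vectors. This function is subadditive, and it is Lipschitz as an infimum of uniformly Lipschitz functions. Also $\omega(1)\ge0$ and $\omega(x)\le x\psi(x)$. Thus $\int x^{-1}\omega\,dF<\omega(1)$. Adding a large multiple of $x$ preserves this inequality and makes $\omega$ a nondecreasing gauge.

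The last assertion follows from Lemmas 1 and 2. $\square$

The condition is a real restriction. The point mass at $0.4$ is not structural, so by closedness neither is any distribution near it. Hence some completely random measures with infinitely many atoms and a smooth positive Lévy density have no construction (2).

## 4 A stick-breaking construction for a prescribed Lévy density

**Definition 3 (Regular density).** A probability density $f$ on $(0,1)$ is *regular* if, for every $\delta>0$, it is bounded on $[\delta,1-\delta]$ and bounded away from zero on $(0,1-\delta]$.

So the Lévy density $f(x)/x$ is at least of order $1/x$ near zero, as it is for the beta process and for power-law processes. No smoothness or regular variation is required.

**Theorem 2 (Stick-breaking with a prescribed Lévy density).** *Let $f$ be regular and $\lambda(dx)=x^{-1}f(x)dx$. The following are equivalent.*

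*(i) $\int\omega\,d\lambda>\omega(1)$ for every nontrivial gauge $\omega$.*

*(ii) $f$ is the structural density of a stick whose first two size-biased picks fall with positive probability in every subset of $\Delta$ of positive area.*

*(iii) Equation (3) has a measurable solution $h:(0,1)\to(0,\infty)$.*

*Given such an $h$, draw $P_1\sim f$. When $P_1+\dots+P_i=u$, draw $P_{i+1}$ from the density*

$$\frac{f(y)}{1-u}\,\frac{h(u)h(y)}{h(u+y)},\qquad 0<y<1-u. \tag{4}$$

*Then $P$ is a proper stick in size-biased order, and (2) is a draw from $\mathrm{CRM}(\mu,\lambda)$.*

For the beta process, $f(y)=\alpha(1-y)^{\alpha-1}$ and $h(y)=(1-y)^{1-\alpha}$ solves (3). In this case (4) says that $P_{i+1}/(1-u)\sim\mathrm{Beta}(1,\alpha)$, which is (1).

We first prove the construction and the implications (iii)⇒(ii)⇒(i). The main work is (i)⇒(iii), which occupies Sections 4.2–4.5.

### 4.1 From the integral equation to the stick

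Assume (iii). By induction the partial sums of $P$ have densities, so the null set in (3) is never visited. Write $u_i=y_1+\dots+y_i$, with $u_0=0$, and $\rho(y)=f(y)h(y)/y$. The product of the densities (4) telescopes, and $(P_1,\dots,P_k)$ has density

$$\frac1{h(u_k)}\prod_{i=1}^k\frac{y_i\,\rho(y_i)}{1-u_{i-1}}. \tag{5}$$

We now use the symmetry argument of Pitman (1996). Given $P$, seat customers one at a time. When $k$ tables are occupied, the next customer joins table $i\le k$ with probability $P_i$ and otherwise opens a new table. By (5), a given partition with block sizes $n_1,\dots,n_k$ has probability

$$\int_{u_k<1}\frac{1}{h(u_k)}\prod_{i=1}^ky_i^{n_i}\rho(y_i)\,dy_i .$$

This is symmetric in the $n_i$, so the partition is exchangeable. Every table is eventually opened, and table $i$ has limiting frequency $P_i$. The first customer's table has positive frequency. By Kingman's representation of exchangeable partitions (Pitman, 2006, Chapter 2), the frequencies therefore sum to one and are in size-biased order. Their structural density is the density $f$ of $P_1$, and Lemma 1 gives the assertion about (2).

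For $k=2$, the density (5) is positive on $\Delta$. This proves (ii).

Now assume (ii), with $P$ in size-biased order. For any gauge,

$$\sum_i\omega(P_i)\ge\omega(P_1+P_2)+\sum_{i\ge3}\omega(P_i)\ge\omega(1).$$

If $\int\omega\,d\lambda=\omega(1)$, both inequalities are almost surely equalities. Then $\omega$ is additive almost everywhere on $\Delta$, and it is trivial by Lemma 2. This proves (i).

To interpret the stick, put $z(t)=1/h(1-t)$. Equation (3) becomes $t\,z(t)=\int_0^ty\rho(y)z(t-y)\,dy$, the usual relation between a Lévy density $\rho$ and the density $z$ of the sum of the jumps. Formula (5) is then the Perman–Pitman–Yor formula for these jumps conditioned to sum to one. We allow $\rho$ to be nonintegrable at $1$, since at most one piece can exceed $1/2$.

### 4.2 A finite approximation

Assume (i) from now on. We solve the problem exactly on a lattice and then show that the solutions cannot degenerate as the lattice is refined.

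Let $n=3\cdot2^m$ and $\mathbb L=\{1/n,2/n,\dots,1\}$. We identify a function $\psi$ on $\mathbb L$ with the step function $\psi(\lceil nx\rceil/n)$, so that $\int\psi=n^{-1}\sum_{\mathbb L}\psi$. Constants are positive, do not depend on $n$, and may change from line to line. Estimates are asserted for all sufficiently large $n$. We write $F$ for the distribution with density $f$.

By Theorem 1, $f$ is the structural density of a proper stick. Lay its pieces around a circle of length one, and count how many points of a uniformly rotated grid of mesh $1/n$ fall in each. A piece of length $x$ receives $j$ points with probability $(1-|nx-j|)_+$. This gives a random partition of the integer $n$. With probability $1/n$, replace it by the cycle type of a uniform permutation. After scaling by $1/n$, the expected number of parts of size $j/n$ is

$$\lambda_n(j/n)=\Big(1-\frac1n\Big)\int(1-|nx-j|)_+\,\lambda(dx)+\frac1{nj}.$$

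Put $f_n(x)=nx\,\lambda_n(x)$. This is a probability density, and it satisfies the bounds of Definition 3 uniformly in $n$. By Lebesgue differentiation and Scheffé's lemma, $f_n\to f$ in $L^1$. Fix $b\in(0,1]$ such that $f_n\ge b$ on $(0,2/3]$.

For nonnegative weights $v$ on $\mathbb L$ with total mass $|v|$, define

$$Z_v(t)=\sum_{(m_x):\ \sum_x xm_x=t}\ \prod_x\frac{v(x)^{m_x}}{m_x!}.$$

Then $Z_v(t)=e^{|v|}\,\mathbb P(W_v=t)$, where $W_v$ is compound Poisson with Lévy measure $v$, and

$$t\,Z_v(t)=\sum_{x\le t}x\,v(x)\,Z_v(t-x). \tag{6}$$

We will use the small-ball bound

$$v\le B\lambda_n\quad\Longrightarrow\quad\mathbb P(W_v\le\delta)\ge c_{B,\delta}. \tag{7}$$

To see it, choose $\varepsilon$ with $B\int_0^\varepsilon f_n\le\delta/2$. With probability at least $e^{-B/\varepsilon}$ there is no jump above $\varepsilon$. Independently, the other jumps sum to at most $\delta$ with probability at least $1/2$.

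Our random partition charges every partition of $n$. So $\lambda_n$ lies in the relative interior of the convex hull of the multiplicity vectors $(m_x)$. A full exponential family on a finite set attains every mean in this relative interior (Barndorff-Nielsen, 1978, Chapter 9). Hence there are weights $\rho_n>0$ for which the Gibbs partition

$$\mathbb P\big((m_x)\big)=\frac1{Z(1)}\prod_x\frac{\rho_n(x)^{m_x}}{m_x!},\qquad \sum_xxm_x=1,\qquad Z=Z_{\rho_n},$$

has $\mathbb E\,m_x=\lambda_n(x)$. Direct calculation gives $\mathbb E\,m_x=\rho_n(x)Z(1-x)/Z(1)$. Therefore

$$\rho_n=\lambda_ne^{-g},\qquad\text{where }g(x)=\log\frac{Z(1-x)}{Z(1)}.$$

With this notation, (6) becomes the lattice form of (3),

$$(1-u)\,e^{g(u)}=\int_0^{1-u}f_n(y)\,e^{g(u+y)-g(y)}\,dy. \tag{8}$$

Fix a smooth probability density $q$ supported in $[0.1,0.2]$, and let $q_n$ be its normalized restriction to the lattice. Choose $K\ge0$ with $f_n\ge e^{-K}q_n$. Jensen's inequality in (8) gives

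$$g(u)\ge-K+\int g(y)\,\big[q_n(y-u)-q_n(y)\big]\,dy,\qquad u\in\mathbb L,\ u\le2/3. \tag{9}$$

Multiplying $\rho_n(x)$ by $e^{sx}$ leaves the Gibbs partition unchanged and subtracts $sx$ from $g$. We choose $s$ so that

$$\min_{u\in\mathbb L,\ u\le2/3}g(u)=-K-1. \tag{10}$$

Let $a(t)$ be the average of the nonnegative function $g+K+1$ over $\mathbb L\cap(0,t\wedge\frac23]$. Set

$$M=1+a(1),\qquad\text{so that}\quad a(t)\le M/t.$$

All of $g$, $a$ and $M$ depend on $n$. We will control $g$ in terms of $M$, and then use (i) to show that $M$ is bounded.

### 4.3 Bounds on the potential

For $t\in\mathbb L$ with $t\ge2/n$, the set $J_t=\mathbb L\cap[t/3,2t/3]$ has at least $nt/4$ points and is symmetric about $t/2$. The average of $g$ over it is at most $4a(t)$. By Jensen's inequality,

$$\frac1n\sum_{x\in J_t}e^{-g(x)-g(t-x)}\ge\frac t4\,e^{-8a(t)}. \tag{11}$$

The next lemma compares a marked collection of parts with two parts of the same total length.

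**Lemma 3 (Marking inequality).** *Let $0\le\phi\le f_n$. Mark each part $x$ of the Gibbs partition independently with probability $\phi(x)/f_n(x)$. Let $T$ be the total marked length and $v(x)=\phi(x)/(nx)$ the expected number of marked parts of size $x$. Then*

$$\sum_xv(x)g(x)\le\mathbb E\,\Psi(T),\qquad\Psi(t)=\log\frac{Z_v(t)}{Z_{ve^{-g}}(t)},\qquad \Psi(0)=0. \tag{12}$$

*Let $t\in\mathbb L$. If $\phi\le B$ everywhere and $\phi\ge\sigma$ on $J_t$, where $0<\sigma\le1\le B$, then*

$$Z_v(t)\le\frac{Be^{|v|}}{nt},\qquad\Psi(t)\le8a(t)+|v|+\log\frac{2B}{\sigma^2}. \tag{13}$$

*Proof.* Given $T=t$, the marked parts form a Gibbs partition of $t$ with weights $ve^{-g}$. So the conditional expectation of $\exp(\sum_{\text{marked}}g)$ is $e^{\Psi(t)}$, and Jensen's inequality gives (12).

The bound on $Z_v$ follows from (6) and $\sum_tZ_v(t)=e^{|v|}$. For $t\ge2/n$, keep only the two-part terms of $Z_{ve^{-g}}(t)$ with parts in $J_t$. Then (11) and $x(t-x)\le t^2/4$ give $Z_{ve^{-g}}(t)\ge\sigma^2e^{-8a(t)}/(2nt)$. For $t=1/n$ we have $\Psi(t)=g(t)\le a(t)$. $\square$

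In both applications we take $\phi(x)=bx/\tau$ below some level $\tau$. Then $\mathbb P(0<T\le t)\le v((0,t])\le t/\tau$ for $t<\tau$, and so

$$\mathbb E\big[\log^+(\tau/T);\,T>0\big]\le1. \tag{14}$$

Write $\ell(t)=\log(e/t)$, and note that $\log\ell(t)\le\log\ell(\tau)+\log^+(\tau/t)$.

**Lemma 4 (Small parts).** *For all $t\in\mathbb L$, $\;a(t)\le CM+\frac18\log\ell(t)$.*

*Proof.* Suppose that no part lies in $[3\eta,2/3]$. Then, for any $\kappa<1/3$, either some part exceeds $1-\kappa$ or the parts below $3\eta$ have total length at least $\kappa$. The upper limit of the probability of this event is at most $2F([1-\kappa,1])+F([0,3\eta])/\kappa$. Choosing $\kappa$ and then $\eta$, we fix $\eta<1/10$ such that

$$\mathbb P(\text{no part lies in }[3\eta,2/3])\le b/100.$$

Let $\tau\in\mathbb L$ maximize $a(t)-\frac18\log\ell(t)$. It suffices to prove the bound at $\tau$. If $\tau\ge\eta$, then $a(\tau)\le M/\eta$. Otherwise apply Lemma 3 with

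$$\phi(x)=\begin{cases}bx/\tau,&x\le\tau,\\ b/\ell(\tau),&\tau<x<\eta,\\ f_n(x),&\eta\le x\le2/3,\\0,&x>2/3.\end{cases}$$

Here $\phi\le C$ and $|v|\le2+1/\eta$. By (10), the left side of (12) is at least $b\,a(\tau)-C$.

On $\{T\ge3\eta\}$, (13) with $\sigma=b$ gives $\Psi(T)\le CM$.

The event $\{0<T<3\eta\}$ has probability at most $b/100$, because all parts in $[\eta,2/3]$ are marked. On this event we may take $\sigma=b\min\{1,T/(3\tau)\}/\ell(\tau)$. The choice of $\tau$ gives $8a(T)\le8a(\tau)+\log^+(\tau/T)$, and hence

$$\Psi(T)\le8a(\tau)+2\log\ell(\tau)+3\log^+(\tau/T)+C.$$

Combining these bounds with (14),

$$b\,a(\tau)\le CM+\frac b{100}\big(8a(\tau)+2\log\ell(\tau)\big).$$

The lemma follows because $2/92<1/8$. $\square$

**Lemma 5 (Interior bounds).** *There is a constant $C$, not depending on $\delta\in(0,1/3)$, such that*

$$g\ge-CM-C_\delta\ \text{ on }(0,1-\delta],\qquad\int_\delta^{1-\delta}e^{g}\le e^{CM+C_\delta}.$$

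*Proof.* Let $k(x)=x\rho_n(x)=f_n(x)e^{-g(x)}/n$. Two applications of (6) give $Z(t)\ge\sum_{s\le t}(k*k)(s)Z(t-s)$ for $t\le1$, where $*$ is convolution of sequences. By (11) and Lemma 4, $(k*k)(s)\ge n^{-1}e^{-CM-C_\delta}$ for $\delta/2\le s\le1$. Hence

$$Z(t)\ge\frac{e^{-CM-C_\delta}}n\sum_{0\le r\le t-\delta/2}Z(r),\qquad\delta\le t\le1. \tag{15}$$

Taking $t=1$ gives the integral bound.

For the lower bound, let $v$ be the restriction of $\rho_n$ to $(0,2/3]$. Then $Z_v=Z$ on $[0,2/3]$, and $v\le e^{K+1}\lambda_n$ by (10). Using (7), and then (10) again,

$$\frac1n\sum_{r\le\delta/2}Z(r)\ge\frac{c_\delta}n\sum_{1/3\le r\le2/3}Z(r)\ge\frac{c_\delta}3\,e^{-K-1}Z(1).$$

Substituting into (15) bounds $g(1-t)=\log(Z(t)/Z(1))$ from below. $\square$

### 4.4 Strict inequality prevents degeneration

**Lemma 6 (Boundedness).** *The sequence $M$ is bounded as $n\to\infty$.*

*Proof.* Suppose $M\to\infty$ along a subsequence. We will extract a limit of $g/M$, show by (i) that it is linear, and contradict (10).

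*The limit.* By Lemma 5, on each $[\delta,1-\delta]$ the function $g/M$ differs from its truncation at $\pm C$ by $o(1)$ in $L^1$. Pass to a subsequence along which the truncations converge weak-$*$ in $L^\infty(0,1)$ to some $w$ with $|w|\le C$. Then

$$\frac1M\int g\,\psi_n\longrightarrow\int w\,\psi \tag{16}$$

whenever the $\psi_n$ are uniformly bounded, are supported in a fixed compact subset of $(0,1)$, and converge to $\psi$ in $L^1$.

By (10), $w\ge0$ on $(0,2/3)$. Lemma 4 gives $M^{-1}\int_0^\delta(g+K+1)\le C\delta+o(1)$. The definition of $M$ then yields

$$\int_0^{2/3}w=2/3. \tag{17}$$

Let $D\subset(0,1)$ be the set of Lebesgue points of $w$, with $w$ given its Lebesgue values there.

*Claim: if $x_1,\dots,x_k\in D$ sum to one, then $\int w\,d\lambda\le\sum_iw(x_i)$.*

Necessarily $k\ge2$. Fix $\beta>0$. Choose $r>0$ so small that the intervals $I_i=[x_i-kr,x_i+kr]$ lie in $(0,1)$ and

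$$\sum_i\frac1r\int_{I_i}|w-w(x_i)|\le\beta.$$

Let $\varepsilon<1/3$ be small enough that $[\varepsilon,1-\varepsilon]$ contains these intervals. Apply Lemma 3 with $\phi(x)=bx/\varepsilon$ for $x<\varepsilon$, with $\phi=f_n$ on $[\varepsilon,1-\varepsilon]$, and with $\phi=0$ beyond. By (10) and (16), the left side of (12), divided by $M$, has lower limit at least $\int_\varepsilon^{1-\varepsilon}w\,d\lambda$.

For all $t\in\mathbb L$, (13) and Lemma 4 give

$$\Psi(t)\le CM+C_\varepsilon+3\log^+(\varepsilon/t), \tag{18}$$

where $C$ does not depend on $\varepsilon$.

For $t\ge1-r$ we have a sharper bound. Take $Y_1,\dots,Y_{k-1}$ independent, with $Y_i$ uniform on $\mathbb L\cap[x_i-r,x_i+r]$, and put $Y_k=t-\sum_{i<k}Y_i$. Each $Y_i$ lies in $I_i$ and has step density at most $1/r$. Restricting the partition function to these configurations and applying Jensen's inequality gives

$$Z_{ve^{-g}}(t)\ge\frac cn\exp\Big(-\sum_i\mathbb E\,g(Y_i)\Big),$$

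with $c$ independent of $n$ and $t$. Along any convergent sequence of values of $t$, the densities of the $Y_i$ converge in $L^1$. So (16), the choice of $r$, and the first bound in (13) imply

$$\limsup_n\ \max_{t\ge1-r}\frac{\Psi(t)}M\le\sum_iw(x_i)+\beta. \tag{19}$$

The unmarked parts lie outside $[\varepsilon,1-\varepsilon]$. Markov's inequality therefore gives $\limsup_n\mathbb P(T<1-r)\le F([\varepsilon,1-\varepsilon]^c)/r$. Inserting (14), (18) and (19) into (12), we obtain

$$\int_\varepsilon^{1-\varepsilon}w\,d\lambda\le\sum_iw(x_i)+\beta+C'\,F([\varepsilon,1-\varepsilon]^c),$$

where $C'$ does not depend on $\varepsilon$. Let $\varepsilon\to0$, using monotone convergence near zero and dominated convergence near one. Then let $\beta\to0$. This proves the claim.

*The limit is linear.* Put $\omega(0)=0$ and, for $0<t\le1$,

$$\omega(t)=\inf\Big\{\sum_{i=1}^kw(x_i):\ k\ge1,\ x_i\in D,\ \sum_ix_i=t\Big\}.$$

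This function is subadditive and satisfies $\omega\le w$ on $D$. It is nonnegative on $(0,2/3)$. It is at least $-C$ everywhere, because at most one $x_i$ can be $2/3$ or larger.

The claim shows that $\int w\,d\lambda<\infty$, and so $\int_0^{2/3}w(x)\,dx/x<\infty$ by regularity. Averaging over decompositions into two parts gives $\omega(t)\le2t^{-1}\int_0^tw\to0$ as $t\to0$. Thus $\omega(t)+\frac32Ct$ is a gauge. The claim also gives

$$\int\omega\,d\lambda\le\int w\,d\lambda\le\omega(1).$$

By (i), $\omega(x)=x\,\omega(1)$ almost everywhere. Both inequalities are then equalities, so $w=\omega$ almost everywhere. By (17), $w(x)=3x$.

*The contradiction.* Let $u_n$ attain the minimum in (10), and pass to a subsequence with $u_n\to u$. The functions $\psi_n=[q_n(\cdot-u_n)-q_n]/u_n$ satisfy the conditions of (16). Their limit $\psi$ is $[q(\cdot-u)-q]/u$ if $u>0$ and $-q'$ if $u=0$. In either case $\int y\,\psi(y)\,dy=1$, so $M^{-1}\int g\,\psi_n\to3$. Now (9) gives $g(u_n)\ge-K$ for large $n$, contrary to (10). $\square$

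### 4.5 Passage to the limit

Write $h_n=e^{-g}$. Lemmas 4–6 give

$$h_n\le C_\delta\ \text{ on }(0,1-\delta],\qquad\int_\delta^{1-\delta}\frac1{h_n}\le C_\delta,\qquad e^{-8a(t)}\ge\frac c{\ell(t)}. \tag{20}$$

Equation (3) is nonlinear, so we must still exclude oscillation of $h_n$. The last bound in (20) supplies enough small parts to do this.

Fix $\delta<1/3$. Let $v$ be the restriction of $\rho_n$ to $(0,1-\delta]$, let $Q_n$ be the law of $W_v$, and put

$$z_n(t)=nQ_n\{t\},\qquad k_n(x)=nx\,v(x)=f_n(x)h_n(x)\mathbf 1\{x\le1-\delta\}.$$

The $Q_n$ have bounded means and are therefore tight. The $k_n$ are uniformly integrable. Recursion (6) reads

$$t\,z_n(t)=(k_n*Q_n)(t). \tag{21}$$

*Decay of the characteristic functions.* We have $-\log|\widehat Q_n(\xi)|=\sum_xv(x)(1-\cos\xi x)$. Let $|\xi|\le\pi n$, and let $t=2^{-j}$ with $j\ge1$ and $|\xi|t\ge200$.

Summing a geometric series shows that the average of $\cos\xi x$ over the $nt/2$ points of $\mathbb L\cap(t/2,t]$ is at most $2\pi/(|\xi|t)$. Hence at least 30% of these points satisfy $1-\cos\xi x\ge1/2$. By Markov's inequality, at most 25% of them satisfy $g+K+1>8a(t)$. The block $(t/2,t]$ therefore contributes at least $c\,e^{-8a(t)}\ge c'/j$ to the sum. Since the harmonic series diverges,

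$$\epsilon(R):=\limsup_n\ \sup_{R\le|\xi|\le\pi n}|\widehat Q_n(\xi)|\longrightarrow0\qquad\text{as }R\to\infty. \tag{22}$$

*Compactness.* For $B>0$ let $y_n=(k_n\wedge B)*Q_n$. Parseval's identity on the lattice gives, for every lattice shift $s$,

$$\|y_n(\cdot+s)-y_n\|_2\le B\big(R|s|+2\epsilon(R)+o(1)\big).$$

Other shifts of a step function are controlled by the two neighboring lattice shifts. By the Kolmogorov–Riesz theorem, $(y_n)$ is precompact in $L^1(0,1)$. Uniform integrability lets us send $B\to\infty$, so $(k_n*Q_n)$ is precompact as well.

By (21), along a subsequence $z_n\to z$ in $L^1(\varepsilon,1)$ for every $\varepsilon>0$, and $Q_n\to Q$ weakly. By (22), $\widehat Q$ vanishes at infinity, so $Q$ has no atoms. Thus $Q$ has density $z$ on $[0,1)$.

*The equation.* At lattice points $0<t\le1-\delta$ we have $Z_v(t)=Z(t)$. Hence $1/h_n(1-t)=\kappa_nz_n(t)$ for a constant $\kappa_n$. Bounds (15) and (7) give $z_n\ge c_\delta$ on $[\delta,1-\delta]$, while $\int z_n\le1$. Together with (20), this keeps $\kappa_n$ away from zero and infinity. We may assume $\kappa_n\to\kappa\in(0,\infty)$.

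Take a diagonal subsequence over a sequence $\delta\to0$, along which $h_n$ converges almost everywhere to a function $h$. It is finite by (20). It is positive because, for each $\delta$ in the sequence,

$$1/h(1-t)=\kappa\,z(t)\qquad\text{for almost every }t<1-\delta.$$

Moreover $k_n\to fh\,\mathbf 1_{(0,1-\delta]}$ in $L^1$. Passing to the limit in (21) gives

$$\frac t{h(1-t)}=\int_0^t\frac{f(y)h(y)}{h(1-t+y)}\,dy\qquad\text{for almost every }t<1-\delta.$$

With $u=1-t$ and $\delta\to0$, this is (3). The proof of Theorem 2 is complete. $\square$

## 5 An explicit class of Lévy measures

Condition (i) can be verified by exhibiting any sufficiently random stick. For this purpose we use uniform fragmentation with random stopping, a process studied by Krapivsky, Grosse and Ben-Naim (2000). Write $F(x)=\int_0^xf$.

**Theorem 3 (Keep-or-break construction).** *Let $f$ be a probability density on $(0,1)$ with $xf(x)\le2F(x)$. Break the unit stick at a uniform point. Keep each resulting piece of length $x$ with probability $xf(x)/(2F(x))$; otherwise break it at a uniform point and treat its two pieces in the same way. The kept pieces form a proper stick with structural density $f$.*

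*If $xf(x)<2F(x)$ almost everywhere, then condition (i) of Theorem 2 holds.*

*Proof.* The hypothesis makes $F(x)/x^2$ nonincreasing, so $F(x)\ge x^2>0$.

Follow a uniform point of the stick. Each break multiplies the length of its piece by an independent $\mathrm{Beta}(2,1)$ variable. If breaking never stopped, the successive lengths would form a Poisson process on $(0,1)$ with intensity $2/x$. Those at which the decision is to keep form a Poisson process with intensity $f/F$. The largest of these has distribution function

$$\exp\Big(-\int_x^1\frac fF\Big)=F(x).$$

Since $F(0+)=0$, the point almost surely lies in a kept piece, and the length of that piece has density $f$. This proves the first assertion.

The same calculation shows that the expected number of broken pieces with length in $dt$, for $t<1$, is

$$\frac{F(t)}t\Big(\frac2t-\frac{f(t)}{F(t)}\Big)dt=\frac{2F(t)-tf(t)}{t^2}\,dt.$$

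Suppose this density is positive almost everywhere, and let $\omega$ be a gauge with $\int\omega\,d\lambda=\omega(1)$. For any break into lengths $x$ and $y$, Lemma 2 gives

$$\sum_i\omega(P_i)-\omega(1)\ge\omega(x)+\omega(y)-\omega(x+y)\ge0.$$

The left side vanishes almost surely. So $\omega$ is additive almost everywhere on $\Delta$, and is trivial. $\square$

The constant $2$ cannot be increased. If $F(x)=x^\beta$ with $\beta>2$, then $\lambda$ has total mass $\beta/(\beta-1)<2$, whereas a proper stick with no piece of length one has at least two pieces.

**Corollary 1 (Decreasing Lévy densities and their posteriors).** *Let $f$ be regular and let the Lévy density $f(x)/x$ be nonincreasing. Then (3) has a positive solution, and (2) and (4) construct $\mathrm{CRM}(\mu,\lambda)$. The same holds for $(1-x)^s\lambda(dx)$, after normalization, for every $s>0$.*

*Proof.* The Lévy density is nonincreasing and unbounded near zero, so $F(x)=\int_0^xy\,(f(y)/y)\,dy>xf(x)/2$. Apply Theorems 3 and 2. Multiplication by $(1-x)^s$ preserves both hypotheses. $\square$

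For finite measures with decreasing densities, the existence of some perfect packing goes back to Karmarkar (1982) and Loulou (1984). Corollary 1 supplies a size-biased Markov stick in the infinite case. It applies, for example, to every Lévy density proportional to $x^{-1-d}L(x)$, where $0\le d<1$ and $L$ is bounded, positive and nonincreasing on $(0,1)$.

The factor $(1-x)^s$ is the one that multiplies the Lévy measure of the unobserved atoms after Bernoulli or negative binomial sampling. The construction is therefore available for the posterior as well as the prior.

Theorem 2 also applies to every three-parameter beta process with discount $0\le d<1$ and concentration $\alpha>-d$, whether or not its Lévy density is monotone, because the Pitman–Yor stick satisfies (ii). More generally, equation (3) characterizes all locally bounded structural densities.

**Corollary 2 (An integral equation criterion).** *A probability density $f$ that is bounded on compact subsets of $(0,1)$ is structural if and only if, for every $\varepsilon\in(0,1)$, equation (3) has a positive solution with $(1-\varepsilon)f+\varepsilon$ in place of $f$.*

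*Proof.* The density $(1-\varepsilon)f+\varepsilon$ is regular. If $f$ is structural, use its stick with probability $1-\varepsilon$ and the stick (1) with $\alpha=1$ with probability $\varepsilon$. This mixture satisfies (ii). The converse follows from Theorem 2 and the closedness of the set of structural distributions. $\square$

## 6 Conclusion

A completely random measure can be built from a proper stick exactly when its Lévy measure satisfies the gauge inequalities. For regular densities, the inequalities are strict exactly when the stick can be taken to be the size-biased Markov chain (4). The link between the beta and Dirichlet processes is thus one case of a general correspondence, which includes all regular decreasing Lévy densities.

Two questions remain open. We have not shown that $h$ is unique up to the factors $e^{sx}$, which leave (4) unchanged. Also, the proof obtains $h$ as a subsequential limit of solutions to finite convex problems, and gives no rate of convergence.

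## Appendix

### A1. The decision problem is NP-hard

Unless P = NP, the criteria of Theorem 1 cannot be replaced by a polynomial-time test. The reduction uses the standard digit encoding for knapsack problems.

**Theorem 4 (Hardness).** *Deciding whether a finitely supported distribution with rational atoms and weights is structural is NP-hard.*

*Proof.* Let $a_1,\dots,a_k$ be positive integers with sum $2S$. Deciding whether some subset sums to $S$ is NP-complete (Karp, 1972). Put $B=2kS+1$ and

$$y_i'=B^{k+1}+B^i,\qquad y_i=y_i'+a_i,\qquad N=kB^{k+1}+\sum_{i=1}^kB^i+S.$$

The measure $\lambda=\frac12\sum_i(\delta_{y_i/N}+\delta_{y_i'/N})$ satisfies $\int x\,d\lambda=1$.

Consider a multiset of the numbers $y_i,y_i'$ with sum $N$. Since $kB^{k+1}<N<(k+1)B^{k+1}$ and each number lies between $B^{k+1}$ and $(1+1/k)B^{k+1}$, it has exactly $k$ elements. Adding them in base $B$ produces no carries. So the multiset contains exactly one of $y_i,y_i'$ for each $i$, and the selected $a_i$ sum to $S$. Thus, if $x\lambda(dx)$ is structural, the required subset exists.

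Conversely, such a subset and its complement give two partitions of the unit stick. Their equal mixture has structural distribution $x\lambda(dx)$. $\square$
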